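\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

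\begin{document}
\title{Minimax Optimal Robust and Sparse Linear Regression\\ with an Unknown Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse linear regression with an intercept, $L$-subGaussian covariates, noise of unknown scale, and $o$ adversarially corrupted responses out of $n$. When $o$ is unknown and the noise has $M>2$ moments, the bounds of Minsker, Ndaoud and Wang and of Sasai and Fujisawa contain the term $(o/n)^{1-2/M}$, whereas the known lower bound is $(o/n)^{1-1/M}$. We attain the exponent $1-1/M$ for every $M>1$, and we close the corresponding logarithmic gap for subGaussian noise. The estimator consists of one linear program and one sort. It uses neither $o$, the sparsity, the noise scale, the confidence level, nor any constant of the design. Its only input is the shape of the noise tail, and we prove that this input cannot be dropped. We also replace the factor $L^5$ in the bound of Sasai and Fujisawa by a single additive term. For finite $M$ this term is $L\sqrt{\log(eL)}\,o/n$, and we prove a matching lower bound.
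\end{abstract}

\section{Introduction}
Lasso \cite{Tib} and SLOPE estimate a sparse coefficient vector at the optimal rate \cite{BLT}, provided that the penalty is matched to the noise level and that every response can be trusted. We are interested in data for which neither can be taken for granted. The model is
\begin{align}\label{model}
y_i=\vx_i^\top\vb^*+\mu^*+\sqrt n\,\theta_i+\xi_i,\qquad i=1,\dots,n.
\end{align}
Here $\vb^*\in\RR^d$ has at most $s$ nonzero entries, $\mu^*$ is the intercept, and the noise variables $\xi_i$ are i.i.d.\ and independent of the covariates $\vx_i$. The vector $\vth$ has at most $o$ nonzero entries. Their positions and values are chosen by a possibly randomized adversary who sees the whole sample. Write $\eps=o/n$, $\vs=\E|\xi_1|$ and $\sigma^2=\E\xi_1^2$. In this introduction the covariates are centered, isotropic and $L$-subGaussian.

Suppose that $s$, $o$ and the noise scale are unknown, and that the noise has $M>2$ moments. The main theorem of Sasai and Fujisawa \cite[Theorem 3.1]{SF} gives an estimator such that, with probability at least $1-14\delta$,\footnote{We have restored the factor $s$, which appears in Section 2 of \cite{SF} but not in the display of the theorem.}
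\begin{align}\label{old}
\|\hat\vb-\vb^*\|_2+|\hat\mu-\mu^*|\lesssim\sigma L^5\left(\sqrt{\frac{s\log(ed/s)}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\eps^{1-2/M}\right).
\end{align}
For subGaussian noise the last term is $\eps\log(1/\eps)$. Minsker, Ndaoud and Wang \cite{MNW} had obtained the same dependence on $\eps$ by another method, together with the smaller lower bounds $\eps^{1-1/M}$ and $\eps\sqrt{\log(1/\eps)}$. These are attained in \cite[Corollary 3.1]{SF}, but only by an estimator that is told the value of $o$.

We show that not knowing $o$ costs at most a constant factor. If $(\E|\xi_1|^M)^{1/M}\le K\vs$ with $M\ge2$, then our polynomial-time estimator satisfies, with probability at least $1-\delta$,
\begin{align}\label{new}
\|\hat\vb-\vb^*\|_2+|\hat\mu-\mu^*|\le C_{M,K}\,\vs\left(\sqrt{\frac{s\log(ed/s)}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\eps^{1-1/M}+L\sqrt{\log(eL)}\,\eps\right).
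\end{align}
This holds once $n$ is a large enough multiple of $L^2\log(eL)\{s\log(ed/s)+\log(1/\delta)+o\}$. With three moments, for example, $\eps^{1/3}$ becomes $\eps^{2/3}$. For subGaussian noise, the two outlier terms are replaced by $L\eps\sqrt{\log(e/\eps)}$. Both bounds follow from one theorem, which covers every integrable tail shape and so includes noise with infinite variance.

We also prove that each of the four terms in \eqref{new} is necessary, that the admissible range of $o$ can be enlarged by at most a constant factor, and that no estimator can adapt to $M$ as well as to $o$.

Section \ref{sec:rel} reviews earlier work and explains the construction. The estimator and the main results are in Section \ref{sec:main}. Sections \ref{sec:coef} and \ref{sec:int} treat the coefficients and the intercept separately. All proofs are in the appendix.

\section{Related Work and Our Approach}\label{sec:rel}
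Square-root Lasso \cite{BCW} and scaled Lasso \cite{SZ} remove the noise scale from the penalty. The same is achieved by penalized least absolute deviations and quantile regression \cite{BC,Wang}, and by the rank Lasso \cite{WPBLW}, which applies the absolute loss to differences of observations. These methods are usually analyzed under a regularity condition on the noise distribution, such as a lower bound on a density.

For corrupted responses, penalized Huber regression and its sorted variant are analyzed in \cite{DT,Chi,Tho}, with tuning that uses the noise scale. Hard thresholding with robust losses is studied in \cite{SLCX} under Huber's contamination model. Diakonikolas et al.\ \cite{DGKPX} show that randomly placed response outliers permit a rate below $\eps$, while adversarially placed ones do not. Li and Neykov \cite{LN} study minimax rates under adversarial contamination when the noise may depend on the covariates. Tajdini et al.\ \cite{TLSJ} adapt to an unknown moment exponent in regression with infinite variance.

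The closest results are \cite{MNW} and \cite{SF}. The former minimizes a square-root loss with SLOPE penalties on both $\vb$ and $\vth$. The latter removes the intercept by differencing, alternates Huber regression with a median-of-means estimate of $\vs$, and then applies a one-dimensional version of the program of \cite{MNW}. In both, the error for unknown $o$ is governed by the sum of the \emph{squares} of the first $o$ penalty weights on $\vth$. Let $\vs\omega(u)$ bound the upper $u$-quantile of $|\xi_1|$. Then this sum is of order $\int_0^\eps\omega^2$, which is $\eps^{1-2/M}$ for $\omega(u)=u^{-1/M}$. The lower bound corresponds to $\int_0^\eps\omega$.

\begin{remark}
Theorem 2.1 of \cite{MNW} comes within a logarithm of $\eps^{1-1/M}$ if the estimator is tuned with $\log(1/\delta)\gtrsim o$, which again requires a bound on $o$. In mean estimation, the trimmed mean is optimal for known $o$ and $\delta$ \cite{LM}. Adaptation to $o$ or to $\delta$ is studied in \cite{MN,JOR,DLLO}. The general selection rule of \cite{JOR} needs a computable error bound, whereas the bound here involves the unknown scale, sparsity and design constants. It is also shown in \cite{JOR} that, without a further restriction on the distribution, one cannot adapt to both the variance and the contamination level.
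\end{remark}

Our procedure has three steps and no iteration.
\begin{enumerate}
\item Subtract the observations in pairs, as in \cite{PJL,SF}.
\item Estimate $\vb^*$ from the differences by least absolute deviations with a SLOPE penalty.
\item Sort the original residuals. Move the $k$-th smallest and the $k$-th largest to within a distance of order $\hat\vs\,\omega(k/n)$ of the median, where $\hat\vs$ is a trimmed absolute deviation. Then average.
\end{enumerate}
The analysis rests on the following points.
\begin{itemize}
\item \textbf{Curvature without a density.} The difference of two independent copies of any random variable has enough mass near zero, by an elementary form of an inequality of Alon and Yuster \cite{AY}. Hence the absolute loss has quadratic growth, and Step 2 needs no scale estimate.
\item \textbf{Conditioning on the design.} Given the covariates, the fluctuations of the loss depend only on empirical second moments. Thus $L$ enters only through the outliers and the sample size requirement. For the latter we use the sharp deviation inequality of Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY}.
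\item \textbf{Clipping by rank.} Thresholds that depend on the rank already appear in the sorted penalties of \cite{Tho,MNW}. We apply them directly to the order statistics. The $o$ outermost ranks can then move the average by only about $\vs\int_0^\eps\omega$, whatever $o$ is, while the other ranks are essentially left alone.
\item \textbf{No sample splitting.} Sorting is a contraction in $\ell_1$. This lets us analyze Step 3 uniformly over the error made in Step 2.
\end{itemize}

\section{Method and Result}\label{sec:main}
\subsection{Method}
We take $n=2N$, discarding one observation if necessary, and assume $1\le s\le d$ and $0<\delta\le1/9$. The letters $c,C$ denote positive numerical constants, and $\lesssim$ hides such a constant. Subscripts, as in $\lesssim_{M,K}$, list what else the constant may depend on. Let $[x]_b=\max\{-b,\min\{x,b\}\}$. For a vector $\vv$, let $v_1^\sharp\ge v_2^\sharp\ge\cdots$ be its ordered absolute entries. Put
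\[
\lambda_j=\sqrt{\frac{\log(ed/j)}{N}},\qquad\|\vv\|_\lambda=\sum_{j=1}^d\lambda_jv_j^\sharp,\qquad\Lambda_s^2=\sum_{j=1}^s\lambda_j^2 .
\]

\begin{definition}
Let $\|f\|_{\psi_2}=\inf\{a>0:\E\exp(f^2/a^2)\le2\}$. A centered random vector $\vx$ with covariance $\Sigma$ is \emph{$L$-subGaussian} if $\|\vx^\top\vv\|_{\psi_2}\le L\|\vv\|_\Sigma$ for all $\vv$, where $\|\vv\|_\Sigma^2=\vv^\top\Sigma\vv$. We always have $L\ge1$, and we write $L_*=L\sqrt{\log(eL)}$.
\end{definition}

\begin{assumption}\label{a:cov}
The $\vx_i$ are i.i.d., centered and $L$-subGaussian with covariance $\Sigma$. The $\xi_i$ are i.i.d.\ and independent of the covariates. We write $\rho^2=\max_j\Sigma_{jj}$.
\end{assumption}

\begin{assumption}\label{a:re}
For some $\kappa>0$, we have $\|\vv\|_\Sigma^2\ge\kappa\|\vv\|_2^2$ whenever $\|\vv\|_\lambda\le4\Lambda_s\|\vv\|_2$.
\end{assumption}

\begin{definition}
An \emph{envelope} is a non-increasing integrable function $\omega:(0,1]\to[1,\infty)$. We write $\Omega(u)=\int_0^u\omega$.
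\end{definition}

\begin{assumption}\label{a:noise}
The noise satisfies $\E\xi_1=0$, $\vs=\E|\xi_1|>0$, and $\PP(|\xi_1|>\vs\,\omega(u))\le u$ for all $u\in(0,1]$, where $\omega$ is a given envelope.
\end{assumption}

Assumption \ref{a:noise} carries no information about the scale $\vs$. For the main examples, let $\|\xi\|_{(M)}$ denote $(\E|\xi|^M)^{1/M}$ if $1<M<\infty$, and $\|\xi\|_{\psi_2}$ if $M=\infty$. For $K\ge1$, let $\mathcal N(M,K)$ be the class of centered nondegenerate laws with $\|\xi\|_{(M)}\le K\E|\xi|$. By Markov's inequality, these laws satisfy Assumption \ref{a:noise} with
\begin{align}\label{env}
\omega(u)=K\frac{\varphi_M(u)}{u},\qquad
\varphi_M(u)=\begin{cases}u^{1-1/M},&M<\infty,\\ u\sqrt{\log(e/u)},&M=\infty.\end{cases}
\end{align}

\begin{remark}
The noise assumptions of \cite[Theorem 3.1]{SF} imply membership of $\mathcal N(M,K)$ with $K$ of order $c_{\mathrm M}c_\xi$, in the notation of that paper. There $c_{\mathrm M}$ is a numerical constant, and $M$ and $c_\xi$ are used for tuning, so we require no additional information. Their small-ball condition, read for $\xi_1/\sigma$ as in \cite{MNW}, makes $c_\xi$ a numerical constant too; we do not need that condition. Independence of the noise and the covariates is assumed in both papers (see \cite[Theorem 4.2]{SF}). The cone constant $4$ in Assumption \ref{a:re} is that of \cite{MNW}; in \cite{SF} it is an unspecified constant larger than one.
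\end{remark}

\begin{algorithm}[H]
\caption{RANK-CLIPPED-SPARSE-REGRESSION}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $\{y_i,\vx_i\}_{i=1}^n$ and an envelope $\omega$
\STATE $(\tilde y_i,\tilde\vx_i)\leftarrow(y_i-y_{N+i},\,\vx_i-\vx_{N+i})/\sqrt2$ for $i=1,\dots,N$
\STATE $\hat\vb\leftarrow\text{LAD-SLOPE}(\{\tilde y_i,\tilde\vx_i\}_{i=1}^N)$ \quad(Algorithm \ref{alg:coef})
\STATE $\hat\mu\leftarrow\text{RANK-CLIPPED-MEAN}(\{y_i-\vx_i^\top\hat\vb\}_{i=1}^n,\omega)$ \quad(Algorithm \ref{alg:int})
\RETURN $(\hat\vb,\hat\mu)$
\end{algorithmic}
\end{algorithm}

\subsection{Result}
The following quantities appear in the bounds but not in the algorithm:
\begin{gather*}
t=\log\frac{30}{\delta},\qquad h=o+\lceil t\rceil,\qquad S=\frac{\rho^2}{\kappa}\,s\log\frac{ed}{s},\\
R=\sqrt{\frac Sn}+\sqrt{\frac tn}+L\eps\sqrt{\log\frac e\eps},\qquad
\sigma_h^2=\E\min\Big\{\xi_1^2,\ \vs^2\omega\Big(\frac{h}{8n}\Big)^2\Big\}.
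\end{gather*}
The last term of $R$ is zero when $o=0$. Note that $\sigma_h$ is always finite and at most $\sigma$.

\begin{theorem}\label{t:main}
There are numerical constants $c,C>0$ with the following property. Suppose that Assumptions \ref{a:cov}--\ref{a:noise} hold and that
\begin{align}
L_*^2(S+h)&\le cn,\label{c1}\\
\Omega(h/n)&\le c.\label{c2}
\end{align}
Then, with probability at least $1-\delta$, for every $\vth$ with at most $o$ nonzero entries, the output of Algorithm \ref{alg:main} satisfies
\begin{align}
\|\hat\vb-\vb^*\|_\Sigma&\le C\vs R,\label{main-b}\\
|\hat\mu-\mu^*|&\le\sigma_h\sqrt{\frac{2t}{n}}+C\vs\left\{\Omega\Big(\frac hn\Big)+\frac Sn\right\}.\label{main-m}
\end{align}
\end{theorem}

\begin{corollary}\label{c:main}
Suppose that Assumptions \ref{a:cov} and \ref{a:re} hold and that the noise belongs to $\mathcal N(M,K)$. Use the envelope \eqref{env}. If \eqref{c1} holds and $h/n\le c_{M,K}$, then with probability at least $1-\delta$,
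\[
\frac{\|\hat\vb-\vb^*\|_\Sigma+|\hat\mu-\mu^*|}{\vs}\lesssim_{M,K}\sqrt{\frac Sn}+\sqrt{\frac tn}+
\begin{cases}
L_*\eps+(\eps+t/n)^{1-1/M},&1<M<2,\\
L_*\eps+\eps^{1-1/M},&2\le M<\infty,\\
L\eps\sqrt{\log(e/\eps)},&M=\infty.
\end{cases}
\]
\end{corollary}

\begin{remark}
Corollary \ref{c:main} gives, for unknown $o$, the rates in $\eps$ that \cite[Corollary 3.1 and Theorem 3.2]{SF} give for known $o$, and it does so without the factor $L^5$. One estimator serves all admissible confidence levels. Moreover, the dimension enters \eqref{main-m} through $S/n$ rather than $\sqrt{S/n}$. If $S\lesssim\sqrt n+o$, the bound for the intercept is therefore of the same order as when $\vb^*$ is known.
\end{remark}

We next identify the minimax rate. Consider all models \eqref{model} that satisfy Assumption \ref{a:cov} with $\Sigma=I$, have at most $s$ nonzero coefficients and at most $o$ outliers, and have noise in $\mathcal N(M,K)$ with $\vs\le3$. The value $3$ is only a normalization. Let $\mathfrak R$ be the infimum of those $r$ for which some estimator satisfies
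\[
\PP(\|\hat\vb-\vb^*\|_2+|\hat\mu-\mu^*|>r)\le\delta
\]
in all these models. This estimator may use $s,o,L,M,K$ and $\delta$. In the next two theorems $\rho=\kappa=1$, and we assume that $M\in(1,\infty]$, $L\ge4$ and $K\ge2\|g\|_{(M)}+5$, where $g$ is standard Gaussian.

\begin{theorem}\label{t:minimax}
If \eqref{c1} holds and $h/n\le c_{M,K}$, then
\[
\mathfrak R\asymp_{M,K}\sqrt{\frac{s\log(ed/s)}{n}}+\sqrt{\frac tn}+L_*\eps+\varphi_M\Big(\frac hn\Big).
\]
\end{theorem}

\begin{remark}
For finite $M$, Algorithm \ref{alg:main} is thus minimax optimal jointly in $(n,d,s,o,\delta,L)$. For $M=\infty$ it is optimal in $(n,d,s,o,\delta)$ for each fixed $L$. If $M=\infty$ and $L$ grows, our bound for it contains $L\sqrt{\log(e/\eps)}$ where the minimax rate has $L_*+\sqrt{\log(e/\eps)}$. In that case we attain the exact rate only by an exhaustive search that uses $s$ and $L$ (Theorem \ref{t:depth}).
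\end{remark}

The last theorem concerns the input $\omega$ and the restrictions on $o$.

\begin{theorem}\label{t:nec}
Let $1\le o\le n$.
\begin{enumerate}
\item[(i)] There are two models, one with $N(0,1)$ noise and at most $o$ outliers, the other with noise in $\mathcal N(M,K)$, $\vs\le3$ and no outliers, such that every estimator satisfies $\PP(|\hat\mu-\mu^*|\ge\varphi_M(\eps/4)/2)\ge3/8$ in one of them.
\item[(ii)] If $K\varphi_M(\eps/4)\ge3$, then for every sufficiently small $\nu>0$, (i) holds with $N(0,\nu^2)$ in place of $N(0,1)$ and with $1/2$ in place of $\varphi_M(\eps/4)/2$.
\item[(iii)] If $L_*^2\eps\ge C$, then $\mathfrak R=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take any estimator that is uniformly consistent on clean data from $\mathcal N(M,K)$ with $\vs\le3$. By (i), for fixed $\eps$ and large $n$, its error is at least of order $\varphi_M(\eps)$ even when the noise is Gaussian. It is therefore not minimax for any larger $M$, so information about the tail is indispensable when $o$ is unknown. By (ii), once $K\varphi_M(\eps)$ exceeds a constant, its error is not bounded by any multiple of $\vs$. Together with (iii), this shows that for fixed $M$ the restrictions on $o$ in \eqref{c1} and \eqref{c2} are sharp up to constants. Part (ii) is a quantitative form of the example in \cite{JOR}.
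\end{remark}

\section{Estimation of the Sparse Coefficients}\label{sec:coef}
The differences satisfy $\tilde y_i=\tilde\vx_i^\top\vb^*+\zeta_i$, where $\zeta_i=(\xi_i-\xi_{N+i})/\sqrt2$, for all but at most $o$ indices. The vectors $\tilde\vx_i$ have covariance $\Sigma$ and are $\sqrt2L$-subGaussian. This section makes no moment assumption. We only fix a number $q>0$ such that
\begin{align}\label{q}
\PP(|\zeta_1|\le q)\ge1/2 .
\end{align}
Under Assumption \ref{a:noise}, Markov's inequality shows that $q=3\vs$ is admissible.

\subsection{LAD-SLOPE}
\begin{algorithm}[H]
\caption{LAD-SLOPE}\label{alg:coef}
\begin{algorithmic}[1]
\REQUIRE Differences $\{\tilde y_i,\tilde\vx_i\}_{i=1}^N$
\STATE $\hat\rho\leftarrow\max_j(N^{-1}\sum_i\tilde x_{ij}^2)^{1/2}$
\RETURN a minimizer $\hat\vb$ of $\ \displaystyle\frac1N\sum_{i=1}^N|\tilde y_i-\tilde\vx_i^\top\vb|+12\hat\rho\|\vb\|_\lambda$
\end{algorithmic}
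\end{algorithm}

The norm $\|\vb\|_\lambda$ is a nonnegative combination of the functions $\sum_{j\le k}\beta_j^\sharp=\min_a\{ka+\sum_j(|\beta_j|-a)_+\}$. Hence this is a linear program of polynomial size.

\begin{theorem}\label{t:coef}
Suppose that Assumptions \ref{a:cov} and \ref{a:re}, \eqref{c1} and \eqref{q} hold. There is a numerical constant $A$ such that, with probability at least $1-5e^{-t}$, for every admissible $\vth$ and every minimizer,
\[
\|\hat\vb-\vb^*\|_\Sigma\le\tau\quad\text{and}\quad\rho\|\hat\vb-\vb^*\|_\lambda\le AR\tau,\qquad\text{where }\tau=280AqR .
\]
\end{theorem}

\begin{remark}
The corresponding result of \cite{SF} is their Theorem 4.3. It has the same dependence on $\eps$, but it requires a finite variance and carries the factor $L^5$. Its tuning uses $L$, $\rho$, a bound on $\sigma/\vs$ and an upper bound on $\vs$. Algorithm \ref{alg:coef} has no input besides the data.
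\end{remark}

\subsection{CLIPPED-DEPTH}
The next estimator is needed only for the upper bound in Theorem \ref{t:minimax}. It is a weighted version of maximum regression depth \cite{Gao}. Let $\Sigma=I$, let $U$ be the set of unit vectors with at most $2s$ nonzero entries, and let $B=C_1L_*$ with $C_1$ as in Proposition \ref{p:design}. With $\sgn(0)=0$, define
\[
D(\vb)=\sup_{\vu\in U}\frac1N\sum_{i=1}^N\sgn(\tilde y_i-\tilde\vx_i^\top\vb)\,[\tilde\vx_i^\top\vu]_B .
\]
This function takes finitely many values. Let $\check\vb$ minimize it over the $s$-sparse vectors.

\begin{theorem}\label{t:depth}
Suppose that Assumption \ref{a:cov} holds with $\Sigma=I$, and that \eqref{c1} and \eqref{q} hold with $\rho=\kappa=1$. Then, with probability at least $1-6e^{-t}$, for every admissible $\vth$,
\[
\|\check\vb-\vb^*\|_2\lesssim q\left(\sqrt{S/n}+\sqrt{t/n}+L_*\eps\right).
\]
\end{theorem}

\section{Estimation of the Intercept}\label{sec:int}
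For $k=1,\dots,n$, define
\[
\bar k=\min\{k,n+1-k\},\qquad\iota_k=\omega\Big(\frac{\bar k}{8n}\Big).
\]
Let $k_0$ be the largest $j\in\{0,\dots,N\}$ with $n^{-1}\sum_{k:\bar k\le j}\iota_k\le1/16$. It depends only on $n$ and $\omega$. Since $\iota_k\ge1$, we have $2k_0\le n/16$.

\begin{algorithm}[H]
\caption{RANK-CLIPPED-MEAN}\label{alg:int}
\begin{algorithmic}[1]
\REQUIRE Residuals $r_1,\dots,r_n$ and an envelope $\omega$
\STATE Sort the residuals as $r_{(1)}\le\dots\le r_{(n)}$
\STATE $\hat\vs\leftarrow n^{-1}\sum_{k:\bar k>k_0}|r_{(k)}-r_{(N)}|$
\RETURN $\displaystyle\hat\mu=r_{(N)}+\frac1n\sum_{k=1}^n\big[r_{(k)}-r_{(N)}\big]_{12\hat\vs\iota_k}$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:main} the residuals are perturbed by $p_i=\vx_i^\top(\vb^*-\hat\vb)$, which depends on the noise and on the adversary. We therefore state a guarantee that is uniform over perturbations.

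\begin{theorem}\label{t:int}
There are numerical constants $c_0,C>0$ with the following property. Suppose that the $\xi_i$ are i.i.d.\ and satisfy Assumption \ref{a:noise}, that $h\le n$, and that $\Omega(h/n)\le c_0$. Then the following holds with probability at least $1-6e^{-t}$. For every $\vth$ with at most $o$ nonzero entries, every $\eta\in[0,c_0]$ and all $p_1,\dots,p_n$ with $n^{-1}\sum_ip_i^2\le\vs^2\eta^2$, Algorithm \ref{alg:int} applied to $r_i=\mu^*+\xi_i+\sqrt n\theta_i+p_i$ satisfies
\[
|\hat\mu-\mu^*|\le\sigma_h\sqrt{\frac{2t}{n}}+C\vs\,\Omega\Big(\frac hn\Big)+\Big|\frac1n\sum_{i=1}^np_i\Big|+2\vs\eta^2 .
\]
\end{theorem}

\begin{remark}
In our application $\eta$ is of order $R$. Since the covariates are centered, the average of the $p_i$ is at most of order $\vs R^2$. This is the source of the term $S/n$ in \eqref{main-m}.
\end{remark}

\appendix
\begin{center}\textbf{Appendix}\end{center}

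\section{Key Tools}\label{sec:tools}
This section states two propositions, which are proved in Section \ref{sec:props}. Assumptions \ref{a:cov} and \ref{a:re} are in force. For a number $A\ge4$, define
\[
T=\{\vv\in\RR^d:\ \|\vv\|_\Sigma\le1,\ \rho\|\vv\|_\lambda\le AR\}.
\]
This set is compact, convex and symmetric, and $0$ is an interior point. Let $(\vz_i)_{i\le m}$ stand for either $(\tilde\vx_i)_{i\le N}$ or $(\vx_i)_{i\le n}$. Put $\|\vv\|_m^2=m^{-1}\sum_i(\vz_i^\top\vv)^2$ and $\rho_m=\max_j\|\ve_j\|_m$, where $\ve_1,\dots,\ve_d$ is the standard basis. In particular $\rho_N=\hat\rho$.

\begin{proposition}\label{p:design}
There is a numerical constant $C_1$, not depending on $A$, with the following property. Suppose that \eqref{c1} holds with $c$ small enough in terms of $A$. With probability at least $1-3e^{-t}$,
\begin{align}\label{d1}
\sup_{\vv\in T}\big|\|\vv\|_m-\|\vv\|_\Sigma\big|\le\frac14\qquad\text{and}\qquad\frac34\le\frac{\rho_m}{\rho}\le\frac54 .
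\end{align}
With probability at least $1-4e^{-t}$, \eqref{d1} holds together with the following bounds, where $B=C_1L_*$:
\begin{align}
\frac1m\sum_{i\in I}|\vz_i^\top\vv|&\le C_1R&&\text{for all }\vv\in T\text{ and }|I|\le o,\label{d2}\\
\frac1m\sum_{i=1}^m[\vz_i^\top\vv]_B^2&\ge\frac12&&\text{for all }\vv\in T\text{ with }\|\vv\|_\Sigma=1.\label{d3}
\end{align}
\end{proposition}

\begin{proposition}\label{p:proc}
Fix vectors $\vz_1,\dots,\vz_m$ that satisfy \eqref{d1}. Let $Y_1,\dots,Y_m$ be independent. Let $F(y,\cdot)$ be $1$-Lipschitz with $F(y,0)=0$ for every $y$. With probability at least $1-e^{-t}$,
\[
\sup_{\vv\in T}\frac1m\sum_{i=1}^m\big\{F(Y_i,\vz_i^\top\vv)-\E F(Y_i,\vz_i^\top\vv)\big\}\le5\frac{\rho_m}{\rho}AR+8R\le9AR .
\]
\end{proposition}

We use the usual symmetrization, contraction and Bernstein inequalities \cite{BLM}, and the four results below. In (F1) and (F2), $V$ is a subset of the Euclidean unit ball that contains $0$, and $w(V)=\E\sup_{\vv\in V}\vg^\top\vv$ for a standard Gaussian vector $\vg$. The $\chi_i$ are independent random signs.

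\begin{itemize}
\item[(F1)] \cite[Corollary 1.2]{JLPY}. If a matrix $Z$ has $m$ independent isotropic $L$-subGaussian rows, then $\sup_V|\|Z\vv\|_2-\sqrt m\|\vv\|_2|\le CL\sqrt{\log L}\,(w(V)+\sqrt t)$ with probability at least $1-3e^{-t}$.
\item[(F2)] \cite[Theorem 3.2]{Dir} with \cite[Theorem 2.4.1]{Tal}. If $\vz$ is isotropic and $L$-subGaussian and $x\ge1$, then $\sup_V|\vz^\top\vv|\le CL(w(V)+\sqrt x)$ with probability at least $1-e^{-x}$.
\item[(F3)] \cite[Theorem 3.26]{Wai}. Let $Z=\sup_vm^{-1}\sum_if_{i,v}(Y_i)$, where the $Y_i$ are independent and $f_{i,v}$ takes values in an interval of length $\ell_{i,v}$. Put $\ell^2=\sup_vm^{-1}\sum_i\ell_{i,v}^2$. Then $Z\le\E Z+2\ell\sqrt{t/m}$ with probability at least $1-e^{-t}$.
\item[(F4)] \cite[Lemma 2.3.7]{VW}. If $Y_i(v)$ are i.i.d.\ centered processes with variances at most one and $a\ge n^{-1/2}$, then $\PP(\sup_v|n^{-1}\sum_iY_i(v)|>4a)\le4\,\PP(\sup_v|n^{-1}\sum_i\chi_iY_i(v)|>a)$.
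\end{itemize}

\section{Proofs of the Theorems}
We fix the constants in the following order. Take $C_1$ from Proposition \ref{p:design}, put $A=2(68+2C_1)$, and then choose $c$ in \eqref{c1} and \eqref{c2} small enough. By Lemma \ref{l:R}, this makes $L_*R$ as small as we wish. Let
\[
G(a)=\E(|\zeta_1-a|-|\zeta_1|).
\]

\subsection{Proof of Theorem \ref{t:coef}}
Let $\mathcal L$ be the objective of Algorithm \ref{alg:coef}, and put
\[
\Phi(\vv)=\{\mathcal L(\vb^*+\tau\vv)-\mathcal L(\vb^*)\}/\tau .
\]
This function is convex and $\Phi(0)=0$. It suffices to show that $\Phi>0$ on the boundary of $T$. Indeed, $\hat\vv=(\hat\vb-\vb^*)/\tau$ satisfies $\Phi(\hat\vv)\le0$, so $\Phi\le0$ on the segment from $0$ to $\hat\vv$. That segment then cannot meet the boundary, and hence $\hat\vv\in T$.

Apply Proposition \ref{p:design} to the $\tilde\vx_i$. Conditionally on them, apply Proposition \ref{p:proc} with $Y_i=\zeta_i$ and $F(y,z)=(|y|-|y-\tau z|)/\tau$. Both conclusions hold with probability at least $1-5e^{-t}$, and this event does not involve $\vth$.

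Let $\vv\in T$. The $i$-th loss term of $\Phi(\vv)$ has absolute value at most $|\tilde\vx_i^\top\vv|/N$, whatever the response is. By \eqref{d2}, replacing the corrupted responses by the clean ones changes $\Phi(\vv)$ by at most $2C_1R$. By Lemma \ref{l:pen} and \eqref{d1}, the penalty contributes at least
\[
6\hat\rho\|\vv\|_\lambda-48(\hat\rho/\rho)R\ge6\hat\rho\|\vv\|_\lambda-60R .
\]
Since $8+60+2C_1=A/2$, we obtain
\begin{align}\label{phi}
\Phi(\vv)\ge\frac1{\tau N}\sum_{i=1}^NG(\tau\tilde\vx_i^\top\vv)+\frac{\hat\rho}{\rho}\big(6\rho\|\vv\|_\lambda-5AR\big)-\frac{AR}{2}.
\end{align}
A boundary point of $T$ falls into one of two cases.

\medskip\noindent\underline{Case $\rho\|\vv\|_\lambda=AR$.} As $G\ge0$, \eqref{phi} gives $\Phi(\vv)\ge\frac34AR-\frac12AR>0$.

\medskip\noindent\underline{Case $\|\vv\|_\Sigma=1$.} For small $c$ we have $\tau B=280AC_1qL_*R\le q$. By Lemma \ref{l:curv},
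\[
G(\tau z)\ge G(\tau[z]_B)\ge\tau^2[z]_B^2/(20q)\qquad\text{for all }z .
\]
By \eqref{d3}, the first term of \eqref{phi} is at least $\tau/(40q)=7AR$. Therefore $\Phi(\vv)\ge(7-\frac{25}{4}-\frac12)AR>0$. \qed

\subsection{Proof of Theorem \ref{t:depth}}
Let $R_0$ and $T_0$ be $R$ and $T$ evaluated at $o=0$. For $\vu\in U$, the Cauchy--Schwarz inequality and Lemma \ref{l:pen} give $\|\vu\|_\lambda\le\sqrt2\Lambda_s\le AR_0$. Thus $U\subset T_0$. Put
\[
Q=9AR_0+4B\eps,\qquad\tau_0=81qQ .
\]
By \eqref{c1}, $\tau_0B\le q$. Apply Proposition \ref{p:design} with $o=0$, and apply Proposition \ref{p:proc} on $T_0$ to the two functions
\[
F_1(y,z)=\sgn(y)[z]_B,\qquad F_2(y,z)=\big(|y|-|y+\tau_0[z]_B|\big)/\tau_0 .
\]
The total failure probability is at most $6e^{-t}$.

The outliers change each average in the definition of $D$ by at most $2Bo/N=4B\eps$. Since $\zeta_i$ is symmetric, the bound for $F_1$ gives $D(\vb^*)\le Q$.

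Now let $\vb$ be $s$-sparse with $\|\vb-\vb^*\|_2\ge\tau_0$. Write $\vb=\vb^*-a\vu$ with $\vu\in U$ and $a\ge\tau_0$. The clean residuals are $\zeta_i+a\tilde\vx_i^\top\vu$. Monotonicity of $\sgn$ and convexity of the absolute value give
\[
\sgn(y+az)[z]_B\ge\sgn(y+\tau_0[z]_B)[z]_B\ge-F_2(y,z).
\]
Also $-\E F_2(\zeta_i,z)=G(\tau_0[z]_B)/\tau_0\ge\tau_0[z]_B^2/(20q)$ by Lemma \ref{l:curv}. The bound for $F_2$ and \eqref{d3} yield
\[
D(\vb)\ge\tau_0/(40q)-Q>Q\ge D(\vb^*).
\]
So $\vb$ is not a minimizer, and $\|\check\vb-\vb^*\|_2<\tau_0$. \qed

\subsection{Proof of Theorem \ref{t:int}}
The algorithm is translation equivariant, so let $\mu^*=0$. Put
\[
\gamma=\Omega(h/n),\qquad b=\vs\,\omega\big(h/(8n)\big),\qquad\xi_i'=[\xi_i]_b .
\]
Since $\omega\ge1$, we have $b\ge\vs$ and $h/n\le\gamma$, so $2h\le N$ for small $c_0$. Monotonicity of $\omega$ gives
\begin{align}\label{i0}
\frac{bh}{n}\le8\vs\gamma,\qquad
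\frac1n\sum_{\bar k\le2h}\iota_k=\frac2n\sum_{j=1}^{2h}\omega\Big(\frac j{8n}\Big)\le16\,\Omega\Big(\frac h{4n}\Big)\le16\gamma .
\end{align}
In particular, $k_0\ge2h$ when $c_0\le1/256$.

\medskip\noindent\underline{Step 1: An event that depends only on the noise.}
As in \cite[Lemma A.1]{MNW},
\[
\PP\Big(\xi_k^\sharp>\vs\,\omega\Big(\frac k{8n}\Big)\Big)\le\binom nk\Big(\frac k{8n}\Big)^k\le e^{-k}.
\]
Summing over $k$, with probability at least $1-2e^{-t}$,
\begin{align}\label{i1}
\xi_k^\sharp\le\vs\,\omega\big(k/(8n)\big)\qquad\text{for all }k\ge h .
\end{align}
The upper $u$-quantile of $|\xi_1|$ is at most $\vs\omega(u)$. Therefore
\[
\E|\xi_1-\xi_1'|\le\int_0^1(\vs\omega(u)-b)_+\,du\le\vs\gamma .
\]
Both $\xi_i'$ and $|\xi_i'|$ are bounded by $b$ and have second moment $\sigma_h^2\le b\vs$. By Bernstein's inequality, with probability at least $1-4e^{-t}$, both averages are within $\sigma_h\sqrt{2t/n}+bt/n$ of their expectations. Using \eqref{i0} and $t\le h$, we get
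\begin{align}\label{i2}
\max\Big\{\Big|\frac1n\sum_i\xi_i'\Big|,\ \Big|\frac1n\sum_i|\xi_i'|-\vs\Big|\Big\}\le\sigma_h\sqrt{\frac{2t}n}+9\vs\gamma\le\vs(4\sqrt\gamma+9\gamma).
\end{align}
The rest of the proof is deterministic, given \eqref{i1} and \eqref{i2}.

\medskip\noindent\underline{Step 2: A comparison sample.}
Let $p_i'=[p_i]_\vs$ and $z_i=\xi_i'+p_i'$. Since $|p_i-p_i'|\le p_i^2/\vs$,
\begin{align}\label{i3}
\frac1n\sum_i|p_i-p_i'|\le\vs\eta^2,\qquad\frac1n\sum_i|p_i'|\le\vs\eta .
\end{align}
The vector $(\xi_i')$ satisfies the inequality in \eqref{i1} for every $k\ge1$, because for $k<h$ the right side is at least $b$. The order statistics of any vector satisfy $|z_{(k)}|\le z^\sharp_{\bar k}$. Hence
\begin{align}\label{i4}
|z_{(k)}|\le\vs\iota_k+\vs\le2\vs\iota_k\qquad\text{for all }k .
\end{align}

Put $r_i'=\xi_i+\sqrt n\theta_i+p_i'$. By \eqref{i1}, fewer than $h$ of the $|\xi_i|$ exceed $b$. So $r_i'=z_i$ for all but at most $2h$ indices. As $|z_i|\le2b$, this has two consequences. First, $\sum_i|[r_i']_{2b}-z_i|\le8bh$. Second, $|r'_{(k)}|\le2b$ whenever $\bar k>2h$, so these order statistics are unchanged by clipping at $2b$. Sorting two vectors does not increase their $\ell_1$ distance. Apply this to the pairs $(r,r')$ and $([r']_{2b},z)$. With \eqref{i0} and \eqref{i3}, we obtain
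\begin{align}\label{i5}
\frac1n\sum_{\bar k>2h}|r_{(k)}-z_{(k)}|\le\vs(\eta^2+64\gamma).
\end{align}
Choose $c_0$ so small that the right side of \eqref{i5} is at most $0.01\vs$ and that, by \eqref{i2} and \eqref{i3},
\begin{align}\label{i6}
|\bar z|\le0.01\vs,\qquad0.99\vs\le\frac1n\sum_i|z_i|\le1.01\vs,\qquad\text{where }\bar z=\frac1n\sum_iz_i .
\end{align}

\medskip\noindent\underline{Step 3: The scale estimate and the median.}
Pairing the ranks $k$ and $n+1-k$ shows that
\[
\hat\vs=\frac1n\sum_{k_0<k\le N}\big(r_{(n+1-k)}-r_{(k)}\big).
\]
For the comparison sample, \eqref{i6} gives
\[
\frac1n\sum_{k\le N}\big(z_{(n+1-k)}-z_{(k)}\big)=\frac1n\sum_i|z_i-z_{(N)}|\ge\max\big\{0.99\vs-|z_{(N)}|,\ |z_{(N)}|-0.01\vs\big\}\ge0.49\vs .
\]
By \eqref{i4} and the definition of $k_0$, the terms with $k\le k_0$ contribute at most $\vs/8$ to the left side. Since $k_0\ge2h$, we can use \eqref{i5} for the remaining terms. Thus
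\begin{align}\label{i7}
0.355\vs\le\hat\vs\le\frac1n\sum_{\bar k>k_0}|r_{(k)}|\le1.02\vs .
\end{align}
At least $15n/16$ ranks satisfy $\bar k>k_0$. Summing $|r_{(N)}|\le|r_{(k)}-r_{(N)}|+|r_{(k)}|$ over them gives $\frac{15}{16}|r_{(N)}|\le2.04\vs$. So $|r_{(N)}|\le2.2\vs$.

\medskip\noindent\underline{Step 4: Conclusion.}
Let $\Pi_k$ be the projection onto the interval with center $r_{(N)}$ and radius $12\hat\vs\iota_k$, so that $\hat\mu=n^{-1}\sum_k\Pi_k(r_{(k)})$. By \eqref{i4} and Step 3,
\[
|z_{(k)}-r_{(N)}|\le4.2\vs\iota_k\le12\hat\vs\iota_k .
\]
Thus $z_{(k)}$ lies in this interval, and
\[
|\Pi_k(r_{(k)})-z_{(k)}|\le\min\big\{|r_{(k)}-z_{(k)}|,\ 24\hat\vs\iota_k\big\}.
\]
Use the first bound when $\bar k>2h$ and the second otherwise. By \eqref{i0}, \eqref{i5} and \eqref{i7}, $|\hat\mu-\bar z|\le\vs\eta^2+C\vs\gamma$. Finally, \eqref{i2} and \eqref{i3} give
\[
|\bar z|\le\sigma_h\sqrt{\frac{2t}n}+9\vs\gamma+\Big|\frac1n\sum_ip_i\Big|+\vs\eta^2 .
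\]
Adding the two bounds proves the theorem. \qed

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:main}}\label{sec:pmain}
Theorem \ref{t:coef} with $q=3\vs$ gives $\hat\vb-\vb^*\in\tau T$ with $\tau=840A\vs R$. This proves \eqref{main-b}.

Next, \eqref{d1} holds for the original covariates with probability at least $1-3e^{-t}$. Combining this with Proposition \ref{p:proc} for $Y_i=\chi_i$ and $F(y,z)=yz$, and using the symmetry of $T$, we get
\[
\PP\Big(\sup_{\vv\in T}\Big|\frac1n\sum_i\chi_i\vx_i^\top\vv\Big|>9AR\Big)\le4e^{-t}.
\]
Since $nR^2\ge1$, (F4) gives $\sup_T|n^{-1}\sum_i\vx_i^\top\vv|\le36AR$ with probability at least $1-16e^{-t}$. On these events, $p_i=\vx_i^\top(\vb^*-\hat\vb)$ satisfies
\[
\Big(\frac1n\sum_ip_i^2\Big)^{1/2}\le\frac54\tau\lesssim\vs R,\qquad\Big|\frac1n\sum_ip_i\Big|\le36AR\tau\lesssim\vs R^2 .
\]
For small $c$, Theorem \ref{t:int} applies with $\eta=5\tau/(4\vs)$. By Lemma \ref{l:R}, $R^2\le3S/n+3\Omega(h/n)$, and \eqref{main-m} follows. The total failure probability is at most $(5+3+16+6)e^{-t}=\delta$. This proves Theorem \ref{t:main}.

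For the envelope \eqref{env}, $\Omega=\frac{M}{M-1}K\varphi_M$ if $M<\infty$. If $M=\infty$, Jensen's inequality gives $\Omega\le\sqrt2K\varphi_\infty$. So \eqref{c2} holds when $h/n\le c_{M,K}$. If $M\ge2$, then $\sigma_h\le\sigma\le K\vs$. If $M<2$, then $\sigma_h^2\le b^{2-M}(K\vs)^M$ with $b=K\vs(8n/h)^{1/M}$, which gives $\sigma_h\sqrt{t/n}\le3K\vs\varphi_M(h/n)$. In every case,
\begin{align}\label{classbound}
\sigma_h\sqrt{t/n}+\vs\,\Omega(h/n)\lesssim_{M,K}\vs\big\{\sqrt{t/n}+\varphi_M(h/n)\big\}.
\end{align}
The function $\varphi_M$ is increasing and $\varphi_M(u)/u$ is non-increasing, so $\varphi_M(h/n)\lesssim\varphi_M(\eps)+\varphi_M(t/n)$. For $M\ge2$ we also have $\varphi_M(t/n)\le\sqrt{t/n}$. Finally, for $M<\infty$ and $\eps>0$, the inequality $\log x\le x^2$ gives
\[
\log\frac e\eps=\log(eL^M)+M\log\frac{\eps^{-1/M}}{L}\le M\log(eL)+M\frac{\eps^{-2/M}}{L^2}.
\]
Hence $L\eps\sqrt{\log(e/\eps)}\le\sqrt M\,(L_*\eps+\eps^{1-1/M})$. Inserting these bounds and $S/n\le\sqrt{S/n}$ into Theorem \ref{t:main} proves the corollary. \qed

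\subsection{Proofs of Theorems \ref{t:minimax} and \ref{t:nec}}
\underline{Upper bound.}
Apply Algorithm \ref{alg:int} to the residuals of $\check\vb$. The vector $\check\vb-\vb^*$ is a multiple of an element of $U\subset T$. By \eqref{d1} for the original covariates, the perturbation has root mean square, and hence absolute mean, at most $\frac54\|\check\vb-\vb^*\|_2$. Theorem \ref{t:depth} with $q=3\vs$, Theorem \ref{t:int} and \eqref{classbound} give the upper bound on $\mathfrak R$. The failure probability is at most $15e^{-t}\le\delta$.

\medskip
For the lower bounds we use the following two-point fact. Suppose that the laws of the data in two models are within $1/4$ in total variation, and that their parameters are at distance $r$. Then every estimator errs by at least $r/2$ with probability at least $3/8$ in one of them.

\medskip\noindent\underline{The term $L_*\eps$, and Theorem \ref{t:nec}(iii).}
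Choose $\alpha\in(0,1)$ with $\alpha\log(1+1/\alpha)=4/L^2$. Since $\alpha\log2\le\alpha\log(1+1/\alpha)\le\sqrt\alpha$, we have $16L^{-4}\le\alpha\le6L^{-2}$. Hence $\log(1+1/\alpha)\asymp\log(eL)$ and $\alpha\asymp L_*^{-2}$.

Let the covariates have independent coordinates. The first equals each of $\pm\alpha^{-1/2}$ with probability $\alpha/2$ and is zero otherwise, and the others are standard Gaussian. The first coordinate has $\psi_2$-norm $L/2$. So the vector is isotropic and subGaussian with constant at most $L/2+\sqrt{8/3}\le L$.

Take $N(0,1)$ noise and $\mu^*=0$, and compare $\vb^*=0$ without outliers to $\vb^*=a\ve_1$. Given $\vx_i$, the two laws of the clean response are within $\min\{a|x_{i1}|,1\}$ in total variation. In the second model, let the adversary use maximal couplings to turn the responses into responses from the first model, and do nothing if this takes more than $o$ changes. The expected number of changes needed is at most $n\min\{a\sqrt\alpha,\alpha\}$. If this is at most $o/4$, Markov's inequality shows that the laws of the data are within $1/4$. The choice $a=\eps/(4\sqrt\alpha)$ gives $\mathfrak R\gtrsim L_*\eps$. If $\alpha\le\eps/4$, every $a>0$ is allowed, so $\mathfrak R=\infty$.

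\medskip\noindent\underline{The term $\varphi_M(h/n)$, and Theorem \ref{t:nec}(i), (ii).}
Take standard Gaussian covariates and $\vb^*=0$. Let $J,J_1,\dots,J_n$ be independent Bernoulli variables with mean $u$, independent of everything else. We have $\|J\|_{(M)}=u^{1/M}$ for $M<\infty$, and $\|J\|_{\psi_2}=\{\log(1+1/u)\}^{-1/2}$. In both cases,
\begin{align}\label{bern}
\|J-u\|_{(M)}\le2\|J\|_{(M)}\le3.2\,u/\varphi_M(u).
\end{align}
For $a,\nu>0$, Model 0 has $\mu^*=0$ and noise $\nu g$. Model 1 has $\mu^*=au$, noise $\xi=\nu g+a(J-u)$ and no outliers. Let $u=\eps/4$. In Model 0, the adversary adds $aJ_i$ to each $y_i$ if $\sum_iJ_i\le o$, and does nothing otherwise. The laws of the data are then within $1/4$, and the intercepts differ by $au$.

For (i), take $\nu=1$ and $a=\varphi_M(u)/u$. In Model 1, Jensen's inequality and the triangle inequality give $0.79\le\E|g|\le\vs\le1+2\varphi_M(u)\le3$. By \eqref{bern}, $\|\xi\|_{(M)}\le\|g\|_{(M)}+3.2\le K\vs$. This proves (i), and it shows that $\mathfrak R\ge\varphi_M(\eps/4)/2$.

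For (ii), take $a=1/u$ and $\nu\le1$. Then $3/2\le2(1-u)\le\vs\le3$. By \eqref{bern}, $\|\xi\|_{(M)}\le\nu\|g\|_{(M)}+3.2K/3$, which is at most $K\vs$ for small $\nu$. This proves (ii).

Now use the models of (i) with no adversary and with $u=\log(1/(4\delta))/(2n)$, which is of order $t/n$ and at most $1/2$. Their laws satisfy $\PP_1\ge(1-u)^n\PP_0\ge4\delta\,\PP_0$. If $\PP_0(|\hat\mu|\ge au/2)\le\delta$, then $\PP_1(|\hat\mu-au|>au/2)\ge4\delta(1-\delta)>\delta$. Hence $\mathfrak R\gtrsim\varphi_M(t/n)$. Together with (i), this gives $\mathfrak R\gtrsim\varphi_M(h/n)$.

\medskip\noindent\underline{The first two terms.}
These bounds are classical. Use Gaussian covariates and noise, without outliers. The Kullback--Leibler divergence between the laws for $\vb$ and $\vb'$ is $n\|\vb-\vb'\|_2^2/2$. Take two vectors at distance $\sqrt{\log(1/(4\delta))/n}$. By the Bretagnolle--Huber inequality, every test between them has an error probability of at least $\sqrt{4\delta}/4>\delta$. So $\mathfrak R\gtrsim\sqrt{t/n}$. This also covers the first term when $s\log(ed/s)$ is bounded by a constant. Otherwise, Fano's inequality over a packing of $s$-sparse vectors gives an error of order $\sqrt{s\log(ed/s)/n}$ with probability at least $1/2$; see \cite{RWY} and \cite[Chapter 15]{Wai}. \qed

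\section{Proofs of the Propositions in Section \ref{sec:tools}}\label{sec:props}
\subsection{Proof of Proposition \ref{p:design}}
Write $\vz_i=\Sigma^{1/2}\vz_i'$, where $\vz_i'$ is isotropic and $2L$-subGaussian on the range of $\Sigma$. Put $V=\Sigma^{1/2}T$. The coordinates of $\Sigma^{1/2}\vg$ have variance at most $\rho^2$, so Lemma \ref{l:dual} gives $w(V)\le\frac52\sqrt NAR$. As $m\ge N$ and $A\ge4$,
\[
(w(V)+\sqrt t)/\sqrt m\le3AR .
\]
By (F1), the supremum in \eqref{d1} is at most $CAL_*R$ with probability at least $1-3e^{-t}$. By Lemma \ref{l:R}, this is at most $1/4$ for small $c$.

Each $\ve_j$ lies in the cone of Assumption \ref{a:re}, so $\kappa\le\rho^2$. By Lemma \ref{l:pen}, $\|\ve_j\|_\lambda\le\Lambda_s\le\rho\Lambda_s/\sqrt\kappa\le2R$. Hence $\ve_j/\rho\in T$, and the second part of \eqref{d1} follows from the first.

For each index set $I$ of size $k\ge1$, take a $1/2$-net of the unit sphere of $\RR^I$ with at most $5^k$ points. For a net point $\vu$, the vector $\sum_{i\in I}u_i\vz_i'$ is isotropic and $CL$-subGaussian. Apply (F2) to it with $x=t+k\log(5e^2m/k)$. The failure probabilities, summed over $k$, $I$ and $\vu$, are at most $e^{-t}\sum_{k\ge1}e^{-k}\le e^{-t}$. The Euclidean norm on $\RR^I$ is at most twice the largest inner product with a net point. So there is a numerical constant $C_0$ such that, for all $\vv\in T$ and all $I$,
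\begin{align}\label{top}
\Big(\frac1m\sum_{i\in I}(\vz_i^\top\vv)^2\Big)^{1/2}\le C_0L\left(AR+\sqrt{\frac{|I|}{m}\log\frac{em}{|I|}}\right).
\end{align}
The right side increases with $|I|$.

If $|I|\le o$, then \eqref{top} and the Cauchy--Schwarz inequality give
\[
\frac1m\sum_{i\in I}|\vz_i^\top\vv|\le\sqrt{2\eps}\,C_0L\Big(AR+\sqrt{2\eps\log(e/\eps)}\Big)\le4C_0R,
\]
because $L^2\eps\le c\le A^{-2}$. This proves \eqref{d2} for any $C_1\ge4C_0$.

For \eqref{d3}, let $I=\{i:|\vz_i^\top\vv|>B\}$. By \eqref{d1}, $|I|/m\le2/B^2$. Since $eL_*^2\le(eL)^3$, for $C_1\ge2$ the right side of \eqref{top} is at most
\[
C_0ALR+\frac{C_0\sqrt{2(3+2\log C_1)}}{C_1}.
\]
Fix $C_1\ge\max\{2,4C_0\}$ so that the second term is at most $1/8$. This choice does not involve $A$. For small $c$, the first term is also at most $1/8$. The indices outside $I$ then contribute at least $(3/4)^2-(1/4)^2=1/2$ to the average in \eqref{d3}. \qed

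\subsection{Proof of Proposition \ref{p:proc}}
Call the supremum $Z$. By symmetrization and contraction,
\[
\E Z\le2\,\E\sup_{\vv\in T}\frac1m\sum_i\chi_i\vz_i^\top\vv .
\]
The vector $m^{-1}\sum_i\chi_i\vz_i$ satisfies the hypothesis of Lemma \ref{l:dual} with $a=\rho_m/\sqrt m$. Since $m\ge N$, we get $\E Z\le5(\rho_m/\rho)AR$.

The $i$-th summand of $Z$ takes values in an interval of length $2|\vz_i^\top\vv|$. By \eqref{d1}, (F3) applies with $\ell\le5/2$. It gives $Z\le\E Z+5\sqrt{2t/n}\le\E Z+8R$ with probability at least $1-e^{-t}$. The last inequality of the proposition follows from $\rho_m/\rho\le5/4$ and $A\ge4$. \qed

\section{Auxiliary Lemmas}
The first lemma uses a weak form of the inequality of \cite{AY}. The next two are versions of standard facts about SLOPE \cite{BLT}, with the constants that our algorithm requires.

\begin{lemma}\label{l:curv}
The function $G$ is even, nonnegative and non-decreasing in $|a|$. Under \eqref{q}, $G(a)\ge a^2/(20q)$ for $|a|\le q$.
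\end{lemma}
\begin{proof}
The variable $\zeta_1$ is symmetric, and $|y-a|+|y+a|=2\max\{|y|,|a|\}$. Hence
\[
G(a)=\E(|a|-|\zeta_1|)_+=\int_0^{|a|}\PP(|\zeta_1|\le u)\,du .
\]
Write $\zeta_1=X-X'$ with $X,X'$ i.i.d. For $0<u\le q$, let $\pi_k=\PP(ku\le X<(k+1)u)$ and $l=\lceil q/u\rceil$. By the Cauchy--Schwarz inequality,
\[
\frac12\le\PP(|\zeta_1|\le q)\le\sum_{|j-k|\le l}\pi_j\pi_k\le(2l+1)\sum_k\pi_k^2\le\frac{5q}{u}\,\PP(|\zeta_1|\le u).
\]
Integrating $\PP(|\zeta_1|\le u)\ge u/(10q)$ proves the claim.
\end{proof}

\begin{lemma}\label{l:dual}
Suppose that the coordinates of a random vector $\vg\in\RR^d$, not necessarily independent, satisfy $\E e^{xg_j}\le e^{a^2x^2/2}$ for all real $x$. Then $\E\sup_{\|\vv\|_\lambda\le1}\vg^\top\vv\le\frac52a\sqrt N$.
\end{lemma}
\begin{proof}
We may take $a=1$. Integrating the hypothesis over $x\sim N(0,1/2)$ gives $\E e^{g_j^2/4}\le\sqrt2$. Let $W=d^{-1}\sum_je^{g_j^2/4}\ge1$. Since $j\exp((g_j^\sharp)^2/4)\le dW$, we have $(g_j^\sharp)^2\le4(1+\log W)\log(ed/j)$. Therefore
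\[
\vg^\top\vv\le\sum_jg_j^\sharp v_j^\sharp\le2\sqrt{N(1+\log W)}\,\|\vv\|_\lambda .
\]
By Jensen's inequality, $2\,\E\sqrt{1+\log W}\le2(1+\log\sqrt2)^{1/2}<5/2$.
\end{proof}

\begin{lemma}\label{l:pen}
We have $\rho\Lambda_s/\sqrt\kappa\le2\sqrt{S/n}\le2R$. Under Assumption \ref{a:re}, for every $\vv$,
\[
\|\vb^*+\vv\|_\lambda-\|\vb^*\|_\lambda\ge\frac12\|\vv\|_\lambda-\frac{4R}{\rho}\|\vv\|_\Sigma .
\]
\end{lemma}
\begin{proof}
From $s!\ge(s/e)^s$ we get $N\Lambda_s^2\le2s\log(ed/s)$, which is the first claim. Relabel the coordinates so that $\vb^*$ is supported in $\{1,\dots,s\}$, $|\beta_1^*|\ge\dots\ge|\beta_s^*|$ and $|v_{s+1}|\ge\dots\ge|v_d|$. Then $|v_j|\ge v_j^\sharp$ for $j>s$. By the rearrangement inequality, $\|\vb^*+\vv\|_\lambda\ge\sum_j\lambda_j|\beta_j^*+v_j|$. Hence
\[
\|\vb^*+\vv\|_\lambda-\|\vb^*\|_\lambda\ge\sum_{j>s}\lambda_jv_j^\sharp-\sum_{j\le s}\lambda_j|v_j|\ge\|\vv\|_\lambda-2\Lambda_s\|\vv\|_2 .
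\]
If $\vv$ lies in the cone of Assumption \ref{a:re}, then $2\Lambda_s\|\vv\|_2\le4R\|\vv\|_\Sigma/\rho$. Otherwise $2\Lambda_s\|\vv\|_2\le\|\vv\|_\lambda/2$.
\end{proof}

\begin{lemma}\label{l:R}
If \eqref{c1} holds with $c\le1/10$, then $R^2\le3(S+h)/n$ and $L_*R\le\sqrt{3c}$.
\end{lemma}
\begin{proof}
We have $\eps\le c/L_*^2$, and $u\log(e/u)$ increases on $(0,1]$. Using $eL_*^2\le(eL)^3$, we get
\[
L^2\eps\log\frac e\eps\le c\,\frac{\log(eL_*^2/c)}{\log(eL)}\le c\Big(3+\log\frac1c\Big)\le1 .
\]
So the last term of $R$ is at most $\sqrt\eps$, and $R^2\le3(S+t+o)/n\le3(S+h)/n$. The second claim follows from \eqref{c1}.
\end{proof}

\end{document}
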